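# Edgeworth Expansions and the Bootstrap for Infinite-Mean Autoregressive Conditional Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When autoregressive conditional durations (ACD) have infinite mean, the number of events in a time span $[0,t]$ is of order $N=t^\kappa$ for tail index $\kappa<1$, and of order $N=t/\log t$ for integrated ACD. We derive an Edgeworth expansion for the quasi-likelihood $t$-statistic in both cases, with remainder $O(N^{\delta-1})$ for every $\delta>0$. Its leading term has no counterpart in samples of fixed size. It is a bias of order $(\log t)/\sqrt N$, caused by stopping in calendar time, and we compute its constant. For the test of integrated ACD the constant is always positive, and the normal approximation has error of exact order $(\log t)^{3/2}/\sqrt t$.

We use the expansion to solve the problem of bootstrap inference under an infinite mean. A smoothed residual bootstrap that keeps the time span fixed is valid and second-order accurate. The bootstrap that keeps the number of events fixed is also valid, but it leaves the leading error of the normal approximation intact.

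## 1. Introduction

Cavaliere, Mikosch, Rahbek and Vilandt (2024, 2025a) showed that likelihood theory for the ACD model of Engle and Russell (1998) depends on the tail index $\kappa$ of the durations. The reason is that the number $n(t)$ of events in $[0,t]$ is random. In Cavaliere et al. (2025b), henceforth CMRV, they settled the integrated (IACD) case $\alpha+\beta=1$ and proposed a test of the infinite-mean hypothesis $\alpha+\beta\ge1$. Their simulations show size distortions that persist in very large samples. They close by posing the problem of a bootstrap theory for $\alpha+\beta\ge1$.

A bootstrap can reproduce either the time span $t$ or the count $n(t)$. First-order theory cannot choose between these schemes, nor say whether either improves on normal critical values. We therefore develop the second-order theory. For all $\kappa\le1$, the $t$-statistic $\tau_t$ satisfies
$$
\mathbb P(\tau_t\le x)=\Phi(x)+\{r_t\,p(x)-B_t\}\phi(x)+O(N^{\delta-1}).
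$$
Here $p$ is the Edgeworth polynomial for a fixed sample size, and $r_t\asymp N^{-1/2}$ is the mean of $n(t)^{-1/2}$. The term $B_t$ is asymptotic to an explicit multiple of $r_t\log t$, so it generally dominates the classical term. The fixed-span bootstrap reproduces both terms. The fixed-count bootstrap reproduces only the classical one.

For a fixed sample size, expansions under weak dependence go back to Götze and Hipp (1983). Linton (1997) and Corradi and Iglesias (2008) treat GARCH models. Bootstrap theory for durations covers a fixed count (Perera, Hidalgo and Silvapulle, 2016) or point processes with finite-mean durations (Cavaliere, Lu, Rahbek and Stærk-Østergaard, 2023). Striaukas and Roth (2026) obtain first-order inference with infinite means and many covariates.

That optional stopping shifts a standardized sum is known from sequential analysis; see Woodroofe (1986), Woodroofe and Keener (1987) and Lai and Wang (1994). There the stopping time concentrates and the shift has order $N^{-1/2}$. Yoshida (2013) expands martingales with mixed normal limits by Malliavin calculus. We know of no earlier expansion for a statistic stopped by a clock with infinite mean.

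Section 2 introduces the model. Section 3 gives the expansion, Section 4 treats the bootstrap, and Section 5 concludes. Proofs are in the Appendix.

## 2. The ACD model

With $\theta=(\omega,\alpha,\beta)'$ and true value $\theta_0$, let
$$
x_i=\psi_i(\theta_0)\varepsilon_i,\qquad \psi_i(\theta)=\omega+\alpha x_{i-1}+\beta\psi_{i-1}(\theta),\qquad i\ge1 .
$$
The initial values $x_0,\psi_0>0$ are fixed and known. Put $\psi_i=\psi_i(\theta_0)$ and $A_i=\alpha_0\varepsilon_i+\beta_0$, so that $\psi_{i+1}=\omega_0+A_i\psi_i$. Let $T_m=x_1+\dots+x_m$ and $n(t)=\max\{m\ge0:T_m\le t\}$.

**Assumption 2.1.** *The $\varepsilon_i$ are i.i.d. and positive, with mean one, variance $\sigma^2$ and moments of all orders. Their law $F_0$ has a density bounded away from zero on compact subsets of $(0,\infty)$. The value $\theta_0$ is interior to a compact set $\Theta\subset(0,\infty)^2\times(0,1)$. Finally, $\mathbb E\log A_1<0$ and $\alpha_0+\beta_0\ge1$.*

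This assumption is maintained throughout. It allows exponential, gamma and Weibull innovations. The equation $\mathbb EA_1^\kappa=1$ has a unique root $\kappa\in(0,1]$, and we set
$$
\mu=\mathbb E[A_1^\kappa\log A_1]>0,\qquad N=\begin{cases}t^\kappa,&\kappa<1,\\ t/\log t,&\kappa=1.\end{cases}
$$

Let $\hat\theta_m$ maximize $\mathcal L_m(\theta)=-\sum_{i\le m}\{\log\psi_i(\theta)+x_i/\psi_i(\theta)\}$ over $\Theta$. Let $\mathcal I_m$ be minus the Hessian at $\hat\theta_m$, and $\hat\sigma_m^2$ the sample variance of the residuals $x_i/\psi_i(\hat\theta_m)$. For fixed $g\in\mathbb R^3\setminus\{0\}$ define
$$
\tau(m)=\frac{g'(\hat\theta_m-\theta_0)}{(\hat\sigma_m^2\,g'\mathcal I_m^{-1}g)^{1/2}},\qquad \tau_t=\tau(n(t)),
$$
with value zero when undefined. For $g=(0,1,1)'$ and $\kappa=1$, this is the $t$-statistic for the IACD hypothesis.

Write $D_i=\partial\log\psi_i(\theta_0)/\partial\theta$, and let $\Omega$ be the stationary mean of $D_iD_i'$. As in GARCH models, $\Omega$ is positive definite, and the stationary filters satisfy $\psi_i(\theta)=\psi_i$ a.s. only for $\theta=\theta_0$ (Francq and Zakoïan, 2004). The linear part of $\tau(m)$ is $S_m/\sqrt m$, where
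$$
S_m=\sum_{i\le m}\zeta_i,\qquad \zeta_i=(\varepsilon_i-1)a'D_i,\qquad a=\frac{\Omega^{-1}g}{\sigma(g'\Omega^{-1}g)^{1/2}} .
$$
Finally, let $\pi_m=\mathbb P(n(t)=m)$, $\ b_m=\mathbb E[S_m;n(t)=m]$, and
$$
r_t=\sum_{m\ge1}m^{-1/2}\pi_m,\qquad B_t=\sum_{m\ge1}m^{-1/2}b_m .
$$
We call $B_t$ the *stopping bias*.

## 3. Second-order distribution of the $t$-statistic

### 3.1 The Edgeworth expansion

**Theorem 3.1.** *There is an even polynomial $p$ of degree at most two such that the following hold for every $\delta>0$, uniformly in $x\in\mathbb R$.*

*(i) As $m\to\infty$, $\ \mathbb P(\tau(m)\le x)=\Phi(x)+m^{-1/2}p(x)\phi(x)+O(m^{\delta-1})$.*

*(ii) As $t\to\infty$, uniformly in $m\ge1$, we have $\pi_m+|b_m|=O(N^{\delta-1})$ and*
$$
\mathbb P(\tau_t\le x,\ n(t)=m)=\pi_m\Phi(x)+\frac{\pi_mp(x)-b_m}{\sqrt m}\,\phi(x)+O\Big(\frac{N^{\delta-1}}m\Big).\tag{3.1}
$$

*(iii) As $t\to\infty$,*
$$
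\mathbb P(\tau_t\le x)=\Phi(x)+\{r_tp(x)-B_t\}\phi(x)+O(N^{\delta-1}).\tag{3.2}
$$

**Remark 3.1.** By (3.1), $\tau_t$ is asymptotically standard normal even conditionally on the exact value of $n(t)$, in probability. This holds for $\kappa<1$ without exponential innovations.

### 3.2 The stopping bias

Define
$$
d=\Big(0,\ \frac1{\alpha_0},\ \frac{\mathbb EA_1^{\kappa-1}}{1-\beta_0\mathbb EA_1^{\kappa-1}}\Big)',\qquad b=\frac{a'd\;\mathbb E[(\varepsilon_1-1)A_1^\kappa]}{\mu}.
$$
The last expectation is positive, so $b\ne0$ unless $g'\Omega^{-1}d=0$.

**Theorem 3.2.** *As $t\to\infty$,*
$$
\sqrt N\,r_t\to\frac{\sqrt{\pi c_\Lambda}}{\Gamma(1-\kappa/2)},\qquad
\frac{B_t}{r_t\log t}\to\begin{cases}b/2,&\kappa<1,\\ b/4,&\kappa=1,\end{cases}
$$
*where $c_\Lambda>0$ is given in (B.2) and equals $\omega_0/\mu$ for $\kappa=1$. Consequently, if $b\ne0$,*
$$
\sup_x|\mathbb P(\tau_t\le x)-\Phi(x)|\sim\frac{|B_t|}{\sqrt{2\pi}}\asymp\frac{\log t}{\sqrt N}.
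$$

**Remark 3.2.** The logarithm has a simple informal explanation. To reach a high level $y$, the conditional duration climbs for about $(\log y)/\mu$ events. During the climb the innovations follow the tilted law $A^\kappa dF_0$, and $S_m$ gains about $b\log y$. The same episode uses up calendar time and shortens the sample. For $\kappa<1$ the relevant levels have $\log y\approx\log t$. For $\kappa=1$ the ratio $\log y/\log t$ is spread uniformly over $(0,1)$, as in Erickson (1970), which halves the constant.

### 3.3 Testing IACD and infinite expectation

Let $\kappa=1$ and $g=(0,1,1)'$. Then $d=g/\alpha_0$ and $\mathbb E[(\varepsilon_1-1)A_1]=\alpha_0\sigma^2$, so $b=\sigma(g'\Omega^{-1}g)^{1/2}/\mu>0$. Let $\Sigma=(\omega_0/\mu)\sigma^2\Omega^{-1}$ be the asymptotic covariance matrix found by CMRV. Theorems 3.1 and 3.2 give the following.

**Corollary 3.1.** *Under IACD, uniformly in $x$,*
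$$
\mathbb P(\tau_t\le x)=\Phi(x)-\frac{(\log t)^{3/2}}{\sqrt t}\Big\{\frac{(g'\Sigma g)^{1/2}}{4\mu}\phi(x)+o(1)\Big\}.
$$
*Thus, for large $t$, the test against a finite mean is conservative and the test against $\alpha+\beta>1$ over-rejects. The two-sided test has level error $O(t^{\delta-1})$ for every $\delta>0$.*

**Remark 3.3.** In all nine designs of Table 2 in CMRV, the left-sided test rejects more often than the right-sided test at a median count of 100. In all nine the ordering is reversed at 62,500. Corollary 3.1 shows that the second ordering is the asymptotic one in our setting.

## 4. Bootstrap inference

Rescale the residuals to have mean one. Let $\hat F$ be the law of a randomly drawn rescaled residual, multiplied by an independent uniform variable on $[1-n(t)^{-1/3},1+n(t)^{-1/3}]$. Generate durations from the ACD model with innovation law $\hat F$, parameter $\hat\theta_{n(t)}$ and the original initial values. When testing a true restriction, the restricted estimator may be used as the generating parameter instead.

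The *fixed-span* bootstrap runs this model until calendar time $t$. The *fixed-count* bootstrap runs it for $n(t)$ events. Each computes the $t$-statistic centred at the generating parameter. Let $p_t^{\rm span}$ and $p_t^{\rm count}$ be the resulting bootstrap distribution functions evaluated at $\tau_t$. They may be defined arbitrarily when $n(t)=0$.

**Theorem 4.1.** *Both bootstrap distribution functions converge to $\Phi$ uniformly, in probability. Moreover, there is $c>0$ such that:*

*(i) $\ \sup_{0<\eta<1}|\mathbb P(p_t^{\rm span}\le\eta)-\eta|=O(N^{-1/2-c})$;*

*(ii) for each $\eta\in(0,1)$, $\ \mathbb P(p_t^{\rm count}\le\eta)=\eta-\phi(\Phi^{-1}(\eta))B_t+O(N^{-1/2-c})$.*

**Remark 4.1.** The fixed-span bootstrap requires no knowledge of $\kappa$. Under IACD the fitted model may fall on either side of $\alpha+\beta=1$, and the theorem covers both events. When $b\ne0$, the level error of the one-sided fixed-count test is asymptotically equal to that of the test with normal critical values.

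## 5. Conclusions

With infinite-mean durations, calendar-time sampling creates a bias that generally exceeds the classical Edgeworth term by a logarithmic factor. Resampling over the observed time span removes both terms, whereas resampling the observed number of events leaves the larger one.

Our proofs use innovations with all moments, known initial values and a slight smoothing of the residuals. We have not tried to optimize the exponent $c$ in Theorem 4.1.

## Appendix A. Auxiliary results

### A.1 Conventions and weak dependence

The bootstrap requires uniformity near $P_0=(\theta_0,F_0)$. Let $\mathcal P_t$ consist of the models $P=(\theta,F)$, with $F$ a mean-one law on $(0,\infty)$, such that
$$
|\theta-\theta_0|+W_1(F,F_0)\le d_t:=N^{-1/20},\qquad \int y^k\,dF\le C_k,\qquad F\ge c_I\,\mathrm{Leb}\ \text{ on } I .
$$
Here $W_1$ is the Wasserstein distance, $C_k$ is large and $c_I$ is small. The compact interval $I\subset(0,\infty)$ is chosen in Lemma A.3.

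All bounds are uniform over $\mathcal P_t$, for large $t$. The quantities $\kappa$ and $N$ always refer to $P_0$. Everything else, including the centring of $\tau$, refers to $P$.

Fix a small $\delta>0$ and put
$$
\ell=t^\delta,\qquad M=\lceil C_0\log t\rceil,\qquad m_1=\lfloor\ell^3t^\kappa\rfloor,\qquad \kappa'=\kappa-\delta/2 .
$$
Exponents in expressions such as $\ell^C$ and $N^{-c}$ do not depend on $\delta$, though multiplicative constants may. A quantity is *negligible* if it is $O(t^{-K})$, where $K$ can be made as large as desired by increasing $C_0$ and $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

For $i>M$, a tilde denotes a variable computed after restarting the process and the filter from the initial values at time $i-M$. For $i\le M$ there is no restart. Such variables depend only on $\varepsilon_{i-M},\dots,\varepsilon_i$.

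A *regular summand* $f_i$ is a function of $\varepsilon_i$, $\log\psi_i$, $\log\psi_i(\vartheta)$ for some $\vartheta\in\Theta$, and the first three derivatives of $\psi_i$ divided by $\psi_i$. The function must be locally Lipschitz, with a polynomially growing constant. Its version $\tilde f_i$ is also clipped to $[-\ell,\ell]$.

**Lemma A.1.** *For indices up to $t^2$ the following hold.*

*(i) $\mathbb E\min(1,hx_i)\le\ell h^\kappa$ for $h\ge1/t$, and likewise for $\tilde x_i$. W.o.p., $\varepsilon_i$, $|\log\psi_i(\vartheta)|$ and the first four derivatives of $\psi_i(\vartheta)$ divided by $\psi_i(\vartheta)$ are bounded by $\ell$ on $\Theta$.*

*(ii) The difference $x_i-\tilde x_i$ is negligible w.o.p., as are the corresponding differences for $\psi_i$ and its derivatives. The difference $f_i-\tilde f_i$ is negligible in $L^3$. For $i>M$ the same approximations hold for the stationary versions.*

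*(iii) W.o.p., $|\sum_{i\le m}(f_i-\bar f)|\le\ell^3\sqrt m$ for all $m$ and $\vartheta$, where $\bar f$ is the stationary mean.*

*(iv) Stationary joint moments of regular summands, up to order three, differ by $O(N^{-c})$ between $P$ and $P_0$. Also $\mathbb P(\tilde\psi_i>y)\ge cy^{-\kappa}$ for $i>M$ and $1\le y\le t^2$.*

*Proof.* We have $\mathbb EA_1^{\kappa'}\le\varrho<1$ on $\mathcal P_t$. Subadditivity of $y^{\kappa'}$ gives $\mathbb Ex_i^{\kappa'}\le C$, and hence the first claim.

Let $\bar\beta<1$ bound $\beta$ on $\Theta$, and put $x_i^*=\sup_j\bar\beta^{j/2}x_{i-1-j}$. Split the series for $\psi_i(\vartheta)$ and its derivatives at lag $C(1+\log^+x_i^*)$. This bounds the logarithm and the ratios in (i) by $C(1+\log^+x_i^*)^4$, which has bounded moments of all orders. Markov's inequality completes (i).

Two solutions with the same innovations differ after $j$ steps by their initial difference times a product of $j$ of the $A_i$. The $\kappa'$-moments of the errors in $x_i$, $\psi_i(\vartheta)$ and its derivatives therefore decay geometrically in $M$. Together with the moment bounds, this gives (ii).

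For (iii), apply Hoeffding's inequality to $\tilde f_i$ along residue classes modulo $M+1$, on a grid in $\Theta$ of polynomial size.

For (iv), couple the innovations so that $\mathbb E|\varepsilon_i-\varepsilon_i^0|\le d_t$, where the superscript refers to $P_0$. Then
$$|\psi_{i+1}-\psi^0_{i+1}|\le d_t+A_i|\psi_i-\psi_i^0|+|A_i-A_i^0|\psi_i^0,$$
so that
$$
\mathbb E|\psi_i-\psi_i^0|^{\kappa'}+\mathbb E|x_i-x_i^0|^{\kappa'}\le Cd_t^{\kappa'}.\tag{A.1}
$$
The same bound follows for the filters and their derivatives, which gives the claim about moments. Under $P_0$ the stationary tail is asymptotic to $c_\psi y^{-\kappa}$; see (B.1). By (A.1), $\mathbb P(|\psi_i-\psi_i^0|>y)=o(y^{-\kappa})$ uniformly for $1\le y\le t^2$. The tail bound follows. $\square$

By (i), $\mathbb P(n(t)\le m)\le(m+1)\ell t^{-\kappa}$. By (iv) and independence at lags above $M$, w.o.p. some $x_i$ with $i\le m_1$ exceeds $t$. Hence $n(t)\le m_1$ w.o.p. Since $\psi_i\ge\omega$, we also have $\mathbb P(n(t)\ge m)\le e^{-cm}$ for $m\ge t^2$.

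Combine these facts with $|S_m|\le\ell^3\sqrt m$ w.o.p. and $|b_m|\le C(m\pi_m)^{1/2}$. For $m<\ell^{C_1}$, every term in (3.1) is $O(\ell^C/(mN))$. The terms with $m>m_1$ have negligible sum. **From now on we assume $\ell^{C_1}\le m\le m_1$**, with $C_1$ large.

### A.2 Stochastic expansion

Let $y_i$ stack three quantities: the score $(\varepsilon_i-1)D_i$, the entries of the $i$th information term minus $\Omega$, and $(\varepsilon_i-1)^2-\sigma^2$. Put $Y_m=\sum_{i\le m}y_i$ and $\bar Y=Y_m/\sqrt m$. Pad $a$ with zeros, so that $S_m=a'Y_m$.

**Lemma A.2.** *W.o.p., $|\hat\theta_m-\theta|\le\ell^C/\sqrt m$ and*
$$
\tau(m)=\check\tau_m+O(\ell^C/m),\qquad \check\tau_m=a'\bar Y+m^{-1/2}\bar Y'Q\bar Y .
$$
*The symmetric matrix $Q$ is a smooth function of finitely many stationary means of regular summands.*

*Proof.* With $h_i=\log\{\psi_i/\psi_i(\vartheta)\}$,
$$
\mathcal L_m(\theta)-\mathcal L_m(\vartheta)\ge\sum_{i\le m}\big\{(\varepsilon_i-1)h_i+\varepsilon_i\min(1,e^{h_i}-1-h_i)\big\}.
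$$
The summands are regular. Under $P_0$ their stationary mean is continuous in $\vartheta$ and positive off $\theta_0$. By Fatou's lemma at $\theta_0$ and $\Omega>0$, it is at least $c|\vartheta-\theta_0|^2$. Lemma A.1 therefore gives, w.o.p.,
$$
\mathcal L_m(\vartheta)\ge\mathcal L_m(\theta)\quad\Longrightarrow\quad|\vartheta-\theta_0|^2\le C(\ell^3m^{-1/2}+N^{-c}).\tag{A.2}
$$
The term $N^{-c}$ is absent under $P_0$.

On $|\vartheta-\theta|\le1/\ell$, Lemma A.1(i) gives $\psi_i/\psi_i(\vartheta)\le C$. There, the first four derivatives of the likelihood terms and the first two derivatives of the residuals are $O(\ell^C)$. For large $C_1$ and small $\delta$, (A.2) puts $\hat\theta_m$ in a ball on which the average information is $\Omega+o(1)$. The first-order condition gives the stated rate.

Now expand the first-order condition to second order, and $\mathcal I_m/m$ and $\hat\sigma_m^2$ to first order. In the highest-order terms retained, replace sample averages by stationary means, using Lemma A.1(iii). Substitution in $\tau(m)$ gives the result. $\square$

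### A.3 Perturbations that leave the future unchanged

Put $v_m=(\ell^3/m)^{1/\kappa}\in[1/t,1]$. Throughout, $\lambda=1/t+\mathrm iv$ with $v$ real.

**Lemma A.3.** *On an extended probability space there is an event $E_m$, holding w.o.p., with the following properties for real $u$.*

*(i) If $u$ lies in a sufficiently narrow fixed cone about $\pm a$, and $W$ is $1$ or $1\{n(t)=m\}$, then*
$$|\mathbb E[We^{\mathrm iu'Y_m};E_m]|\le\exp\{-c\min(1,|u|^2)m/\ell\}.$$

*(ii) If $|u|\le\ell^{-3}$, $|v|\ge v_m$, and $W$ is a function of $(x_j,x_{m+1})$ for one $j\le m$, with $|W|\le1$, then*
$$|\mathbb E[We^{\mathrm iu'Y_m-\lambda T_m};E_m]|\le Ce^{-c\ell}(v_m/v)^2.$$

*Proof. Step 1: two directions.* Let the state $X_i$ collect $\psi_i$ and its first two derivatives. Then $y_i$ and $X_{i+1}$ are functions of $(X_i,x_i)$. Divide the durations into blocks $(x_j,\dots,x_{j+4})$, $j=1,6,\dots$. Let $w_1,\dots,w_5\in\mathbb R^5$ be the coefficient vectors of the polynomials
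$$(1-s)(1-\beta s)^3,\qquad(1-\beta s)^3,\qquad1,\qquad s,\qquad s^2 .$$
They form a basis.

The transfer functions from the durations to the coordinates of $X_i$ are multiples of $s^l/(1-\beta s)^l$, $l=1,2,3$. Multiplying these by either of the first two polynomials gives polynomials of degree at most four. So moving a block along $w_1$ or $w_2$ leaves $X_{j+5}$ unchanged. Moving it along $w_1$ also preserves the sum of its durations.

*Step 2: non-degeneracy.* Work under $P_0$. Given $X_j$, the variable $a'\partial\psi_{j+1}/\partial\theta$ is affine in $x_j$. Since $\Omega>0$, the stationary support contains a state $X^0$ for which this affine function is not identically zero. For $X_j=X^0$, the sum $\zeta_j+\dots+\zeta_{j+4}$ is a rational function of the block.

Consider the line in direction $w_1$ through the real point at which $\psi_{j+1}=0$ and $x_{j+1}=\dots=x_{j+4}=1$. Along this line,
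$$\zeta_{j+1}=(x_{j+1}-\psi_{j+1})\,\frac{a'\partial\psi_{j+1}/\partial\theta}{\psi_{j+1}^2}$$
has a pole at that point, because its numerator vanishes to order at most one. The other four terms stay bounded there.

The derivative of the sum along $w_1$ is thus a non-zero rational function. Choose $z^0\in(0,\infty)^5$ such that it is non-zero at the block $\psi_jz^0$. By continuity it stays bounded away from zero for $X_j$ in a small ball $O$ about $X^0$, for nearby blocks, and for $P\in\mathcal P_t$.

*Step 3: splitting.* For blocks near $\psi_jz^0$, the ratios $\psi_{j+l}/\psi_j$, $l\le4$, are bounded above and below whatever the state. Take $I$ to contain all the corresponding innovations. Then, for small $\epsilon$, the conditional law of the block dominates a fixed multiple $p_0>0$ of the law of
$$\psi_j\Big(z^0+\epsilon\sum_{l=1}^5\upsilon_lw_l\Big),\qquad \upsilon_l\text{ i.i.d. uniform on }[-1,1].$$
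As in Nummelin (1978), generate each block from this law if an independent $p_0$-coin succeeds, and from the residual law otherwise.

By Step 1, the states at block starts do not depend on any of the variables $\upsilon_1,\upsilon_2$. Given all the other randomness, these variables remain independent and uniform, and each affects only its own block.

Let $E_m$ be the event that, among the blocks completed by time $m$:

- at least $m/\ell$ successful blocks start in $O$;
- at least $\ell$ successful blocks start with $\psi_j\ge1/v_m$;
- every starting state has $|X_j|/\psi_j\le C\ell$.

There are at least $cm/M$ block starts more than $M$ apart, and their restarted states are independent. By Lemma A.1 and its coupling, each lies well inside $O$ with probability at least $c$, and has $\tilde\psi_j>2/v_m$ with probability at least $c\ell^3/m$. The coins are independent of the past. Binomial tail bounds and Lemma A.1(i) show that $E_m$ holds w.o.p.

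*Step 4: oscillation.* Suppose $h\le|\varphi'|\le Ch$ on $[-1,1]$ and $0\le w\le1$. Then, for uniform $\upsilon$,
$$
|\mathbb E\,w(\upsilon)e^{\mathrm i\varphi(\upsilon)}|\le1-c\min(1,h^2).\tag{A.3}
$$
Indeed, the left side is at most $\mathbb E[\cos(\varphi(\upsilon)-\varphi_0)]_+$ for some constant $\varphi_0$, and $\varphi(\upsilon)$ has density at least $1/(2Ch)$ on an interval of length $2h$.

For (i), integrate over $\upsilon_1$ in the blocks of the first kind. This changes neither $T_m$ nor $x_{m+1}$, and so leaves $W$ fixed. By Step 2, (A.3) applies with $h\asymp|u|$.

For (ii), integrate over $\upsilon_2$ in the blocks of the second kind, omitting the block on which $W$ depends. The derivative of $T_m$ is $\epsilon(1-\beta)^3\psi_j$, while that of $u'Y_m$ is $O(\ell^2|u|)=o(1)$. So (A.3) bounds each factor by $1-c$. One integration by parts also bounds it by $Cv_m/|v|$. Use the latter bound for two blocks and the former for the rest. $\square$

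### A.4 Decoupling the score from the count

The next lemma adapts the telescoping method of Tikhomirov (1980); see also Heinrich (1982).

**Lemma A.4.** *Let $e_i$ be complex functions of $\varepsilon_{i-M},\dots,\varepsilon_i$, with $|e_i|\le1+1/M$ and $\mathbb E|e_i-1|\le q$. Suppose $Mq$ is below a small absolute constant. Then $Z(J)=\mathbb E\prod_{i\in J}e_i$ is non-zero for every finite $J$. If $W$ depends only on the innovation windows of two indices $j,j'$, then*
$$
\Big|\mathbb E\Big[W\prod_{i\in J}e_i\Big]\Big|\le C\,\mathbb E|W|\,|Z(J)|,\tag{A.4}
$$
*with an absolute constant $C$.*

*Proof.* Use induction on $|J|$; the empty set is trivial. Applying (A.4) to smaller sets, with $W=e_i-1$, shows that adding an index multiplies $Z$ by a number within $Cq$ of one. In particular $Z(J)\ne0$.

Let $J_r$ be the set of indices in $J$ within distance $rM$ of $\{j,j'\}$. For $r\ge1$ we have $|J_r|\le6rM$, so $|Z(J\setminus J_r)|\le2^r|Z(J)|$ when $Mq$ is small. Put
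$$\chi_0=W\prod_{J_0}e_i,\qquad \chi_r=\prod_{J_r\setminus J_{r-1}}e_i-1 .$$
Telescoping and independence give the finite sum
$$
\mathbb E\Big[W\prod_Je_i\Big]=\sum_{r\ge1}\mathbb E[\chi_0\cdots\chi_{r-1}]\,Z(J\setminus J_r).
$$
For $r\ge1$ we have $|\chi_r|\le1+e^4$ and $\mathbb E|\chi_r|\le4e^4Mq$. The variables $\chi_0,\chi_2,\chi_4,\dots$ are independent. So the $r$th term is at most
$$4\,\mathbb E|W|\,(2+2e^4)^r(4e^4Mq)^{\lfloor(r-1)/2\rfloor}|Z(J)|$$
in modulus. Summing over $r$ proves (A.4). $\square$

**Lemma A.5.** *There are functions $\Psi_m$ and $\rho_m$, analytic on the complex ball $|u|\le\ell^{-7}$, with*
$$e^{\Psi_m(u)}=\mathbb Ee^{\mathrm iu'\tilde Y_m},\qquad|\Psi_m|\le m,\qquad|\rho_m|\le\ell^C/N,$$
*such that for real $u$ in this ball, up to a negligible error,*
$$
\mathbb E[e^{\mathrm iu'Y_m};n(t)=m]=e^{\Psi_m(u)}\rho_m(u).\tag{A.5}
$$

*Proof.* Define
$$
h(r)=\mathbb E\Big[e^{\mathrm iu'Y_m}\Big(\sum_{j\le m}(x_j\wedge t)+r-T_m\Big);\ 0\le r-T_m<x_{m+1}\wedge t,\ E_m\Big].
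$$
At $r=t$ the weight equals $t$, so $h(t)=t\,\mathbb E[e^{\mathrm iu'Y_m};n(t)=m,E_m]$. The weight is what will produce the bound $1/N$ even when $m\ll N$.

The Laplace transform of $h$ is $\sum_{j=0}^m\mathbb E[W_je^{\mathrm iu'Y_m-\lambda T_m};E_m]$, where
$$
W_0=\int_0^{x_{m+1}\wedge t}ye^{-\lambda y}dy,\qquad W_j=(x_j\wedge t)\int_0^{x_{m+1}\wedge t}e^{-\lambda y}dy .
$$
By Lemma A.3(ii), the transform is integrable in $v$, and the range $|v|>v_m$ is negligible. As $h$ is right-continuous, the inversion formula holds at $t$. On $|v|\le v_m$ we may drop $E_m$ and pass to the restarted variables at negligible cost. This gives (A.5) with
$$
\rho_m(u)=\frac1{2\pi t}\int_{|v|\le v_m}e^{\lambda t}\sum_{j=0}^m\frac{\mathbb E[\tilde W_je^{\mathrm iu'\tilde Y_m-\lambda\tilde T_m}]}{Z(u,0)}\,dv,\qquad Z(u,\lambda)=\mathbb Ee^{\mathrm iu'\tilde Y_m-\lambda\tilde T_m}.
$$

For complex $|u|\le\ell^{-3}$, Lemma A.4 applies to $e_i=\exp(\mathrm iu'\tilde y_i-\lambda\tilde x_i)$. It still applies if $\lambda$ is replaced by zero in some of the factors. Adding the factors one at a time and summing principal logarithms defines $\Psi_m$, with $|\Psi_m|\le m$.

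Next switch on $\lambda$ one factor at a time. By (A.4), each switch multiplies the expectation by $1+O(\ell|\lambda|^\kappa)$. Hence $Z(u,\lambda)/Z(u,0)=e^{H(u)}$, with $H$ analytic and $|H|\le Cm\ell|\lambda|^\kappa\le C\ell^4$. Since $\operatorname{Re}H(0)\le0$, Schwarz's lemma gives $|Z(u,\lambda)/Z(u,0)|\le C$ for $|u|\le\ell^{-7}$.

By (A.4), the integrand defining $\rho_m$ is therefore at most $C\sum_j\mathbb E|\tilde W_j|$ in modulus. For $1\le j\le m-M$, independence and Lemma A.1(i) give $\mathbb E|\tilde W_j|\le C\ell^2t^{1-\kappa}|\lambda|^{\kappa-1}$. Each of the other $M+1$ terms is at most $C\ell t^{1-\kappa}/|\lambda|$. The sum is at most $\ell^Ct^{1-\kappa}/|\lambda|$, and $\int_{|v|\le1}dv/|\lambda|=O(\log t)$. $\square$

## Appendix B. Proofs of the theorems

### B.1 Proof of Theorem 3.1

We prove the expansions uniformly over $\mathcal P_t$.

On a smaller real ball, the third derivatives of both sides of (A.5) are bounded by a fixed power of $t$. By finite differences, (A.5) may therefore be differentiated twice with negligible error. Since $\mathbb ES_m=0$, we get $\rho_m(0)=\pi_m$ and $a'\nabla\rho_m(0)=\mathrm ib_m$, up to negligible errors. Cauchy's estimate gives $\pi_m+|b_m|\le\ell^C/N$.

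Let $V$ be the long-run covariance matrix of $y_i$, and $\mathcal K(w)$ the long-run third cumulant of $w'y_i$. Both series converge geometrically, by the proof of Lemma A.1, and $a'Va=1$. The first three cumulants of $\tilde Y_m$ are $O(\ell^C)$, $mV+O(\ell^C)$ and $m\mathcal K+O(\ell^C)$. Taylor expansion of $\Psi_m$ and $\rho_m$, with Cauchy's estimates, shows that at $u=w/\sqrt m$ the right side of (A.5) is
$$
e^{-w'Vw/2}\Big\{\rho_m(0)\Big[1+\frac{w'\nabla\Psi_m(0)+\mathcal K(\mathrm iw)/6}{\sqrt m}\Big]+\frac{w'\nabla\rho_m(0)}{\sqrt m}\Big\}+O\Big(\frac{\ell^C}{mN}\Big).
$$
This holds for complex $w$ with $|w|\le C\ell^2$ and $|\operatorname{Im}w|\le1$, so it too may be differentiated. We do not need $V$ to be non-singular.

*Low frequencies.* For $|\xi|\le\ell^2$ we have, w.o.p.,
$$e^{\mathrm i\xi\check\tau_m}=e^{\mathrm i\xi a'\bar Y}(1+\mathrm i\xi m^{-1/2}\bar Y'Q\bar Y)+O(\ell^C/m).$$
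Use the preceding expansion and its second derivatives at $w=\xi a$. The result is
$$
\mathbb E[e^{\mathrm i\xi\check\tau_m};n(t)=m]=e^{-\xi^2/2}\Big\{\pi_m+\frac{\pi_m\{\mathrm i\xi k_1+(\mathrm i\xi)^3k_3/6\}+\mathrm i\xi b_m}{\sqrt m}\Big\}+O\Big(\frac{\ell^C}{mN}\Big),
$$
where $k_1=\operatorname{tr}(QV)$ and $k_3=\mathcal K(a)+6a'VQVa$. The main term is the Fourier–Stieltjes transform of the main term of (3.1), with
$$p(x)=-k_1-k_3(x^2-1)/6 .$$
For $|\xi|\le t^{-4}$ we use instead the trivial bound $O(\ell^C|\xi|)$ on the difference of the two transforms.

*High frequencies.* Let $\ell^2\le|\xi|\le m$. Take a smooth compactly supported function $\chi$ equal to one on the unit ball, and put
$$f(z)=\chi(z/\ell^4)\exp(\mathrm i\xi z'Qz/\sqrt m).$$
W.o.p., $e^{\mathrm i\xi\check\tau_m}=\int e^{\mathrm i(\xi a+w)'\bar Y}\hat f(w)\,dw$, with $\hat f$ the suitably normalized Fourier transform.

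The $j$th derivatives of $f$ are $O(\Delta^j)$, where $\Delta=1+|\xi|\ell^4/\sqrt m$. So $\int|\hat f|$ is bounded by a fixed power of $t$, and the part with $|w|>\ell\Delta$ is negligible. Since $\ell\Delta=o(|\xi|)$, the remaining frequencies $(\xi a+w)/\sqrt m$ lie in the cone of Lemma A.3(i). Hence $\mathbb E[e^{\mathrm i\xi\check\tau_m};n(t)=m]$ is negligible.

*Conclusion.* The main term of (3.1) has derivative $O(\ell^C/N)$. Esseen's smoothing inequality, with cut-off $m$, gives (3.1) for $\check\tau_m$, with remainder $O(\ell^C/(mN))$. Lemma A.2 transfers it to $\tau(m)$. As $\delta$ is arbitrary, (ii) follows, and summing over $m$ gives (iii).

The same argument without the indicator, with $\rho_m\equiv1$, gives the expansion in (i) with remainder $O(\ell^C/m)$, uniformly over $\mathcal P_t$. Choosing $t$ so that $N=m$ proves (i). $\square$

### B.2 Proof of Theorem 3.2

Consider the stationary process under $P_0$, indexed by $\mathbb Z$. Write $T_{j:l}=x_j+\dots+x_l$ and $R_j=\sum_{i\ge j}A_j\cdots A_{i-1}\varepsilon_i$. By the Kesten–Goldie theorem (Goldie, 1991, Theorem 4.1),
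$$
\mathbb P(\psi_0>y)\sim c_\psi y^{-\kappa},\qquad\mathbb P(R_1>y)\sim c_Ry^{-\kappa},\qquad c_R=\frac{\mathbb E[(\varepsilon_0+A_0R_1)^\kappa-(A_0R_1)^\kappa]}{\kappa\mu}.\tag{B.1}
$$
Both constants are positive. For $\kappa=1$ they are $c_\psi=\omega_0/\mu$ and $c_R=1/\mu$. Set
$$
(c_\Lambda,c_G)=\begin{cases}\Gamma(1-\kappa)\kappa\mu c_\psi c_R\,(1,\ b),&\kappa<1,\\ c_\psi\,(1,\ b/2),&\kappa=1.\end{cases}\tag{B.2}
$$

Fix a small $\gamma>0$ and take $\delta$ much smaller. Put $m_0=\lfloor N^{1-\gamma}\rfloor$, $\bar v=v_{m_0}$ and $L=\lfloor\sqrt N\rfloor$. For $|v|\le\bar v$ define, under $P_0$,
$$
\Lambda=L^{-1}\mathbb E[1-e^{-\lambda T_{1:L}}],\qquad G=-\mathbb E[\zeta_0e^{-\lambda T_{-2M:2M}}],\qquad G^0=-\mathbb E[\zeta_0e^{-\lambda T_{-2M:0}}].
$$
As functions of $z=t\lambda$, let $\Lambda_t=N\Lambda$, $\ G_t=NG/\log t$ and $G_t^0=NG^0/\log t$.

**Lemma B.1.** *On this range, $|\Lambda_t|\asymp|z|^\kappa$ and $|G_t|+|G^0_t|\le C|z|^\kappa$. Each of the three functions changes by $O(1)$ between $z$ and $z+\mathrm i\pi$. For fixed $z$,*
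$$\Lambda_t\to c_\Lambda z^\kappa,\qquad G_t\to c_Gz^\kappa,\qquad G_t^0\to0 .$$

*Proof. Upper bounds.* The first two coordinates of $D_0$ are bounded. The third is
$$\sum_{j\ge1}\beta_0^{j-1}\psi_{-j}/\psi_0\le\beta_0^{-1}\sum_{j\ge1}\prod_{l=1}^j(\beta_0/A_{-l}).$$
This majorant is integrable and decreasing in each innovation. By Harris's inequality, increasing and decreasing functions of independent variables have non-positive covariance. Hence $\mathbb E[|D_0|f]\le C\,\mathbb Ef$ for every non-negative increasing function $f$ of the innovations.

Each $x_i$ is affine in $\varepsilon_0$, with non-negative coefficients. Its ratio to its value at $\varepsilon_0=1$ thus lies between $\varepsilon_0\wedge1$ and $\varepsilon_0\vee1$. With (B.1), these facts give
$$
\mathbb E[(1+|\zeta_0|)\min(1,hx_i)]\le C(ht)^\kappa/N\qquad(i\in\mathbb Z,\ h\ge1/t).\tag{B.3}
$$
The upper bounds and the increment bounds follow from (B.3), subadditivity and $M=O(\log t)$. Moreover $G^0=\mathbb E[\zeta_0e^{-\lambda T_{-2M:-1}}(1-e^{-\lambda x_0})]$, so (B.3) gives $G_t^0\to0$.

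*The function $\Lambda$.* By telescoping,
$$\Lambda=L^{-1}\sum_{l=0}^{L-1}\mathbb E[(1-e^{-\lambda x_0})e^{-\lambda T_{1:l}}].$$
The terms with $l<M$ contribute $o(|z|^\kappa/N)$. For $l\ge M$ we have $T_{1:l}=A_0\psi_0R_1+T^+$, up to an error that is negligible w.o.p. Here $0\le T^+\le\omega_0\sum_{j=1}^lR_j$, and $T^+$ depends only on $\varepsilon_1,\varepsilon_2,\dots$. By independence, deleting $T^+$ costs $O(L|z|^{2\kappa}/N^2)=o(|z|^\kappa/N)$. Thus
$$\Lambda=\mathbb EH(\lambda\psi_0)+o(|z|^\kappa/N),\qquad H(w)=\mathbb E[e^{-wA_0R_1}(1-e^{-w\varepsilon_0})].$$
On $\operatorname{Re}w\ge0$, the function $H$ is continuous, $|H(w)|\le\min(2,|w|)$, and $H(w)\sim w$ at zero. For $\kappa<1$, (B.1) gives, uniformly in the argument of $\lambda$,
$$\mathbb EH(\lambda\psi_0)\sim c_\psi\int_0^\infty H(\lambda y)\kappa y^{-\kappa-1}dy=c_\Lambda\lambda^\kappa .$$
For $\kappa=1$ it gives $\mathbb EH(\lambda\psi_0)\sim c_\psi\lambda\log(1/|\lambda|)$. Since $\log(1/|\lambda|)\asymp\log t$, the claims about $\Lambda_t$ follow.

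*The function $G$.* Fix $z$. Put $X=\psi_0R_1$ and $T^-=T_{-2M:-1}$, and take $T^+$ as above with $l=2M$. Neither $T^-$ nor $T^+$ depends on $\varepsilon_0$. So by (B.3),
$$
G=\mathbb E[\zeta_0e^{-\lambda(T^-+T^+)}(1-e^{-\lambda A_0X})]+O(1/N).
$$
By Harris's inequality, deleting $T^-+T^+$ costs at most
$$C\,\mathbb E[\min(1,X/t)\min(1,(T^-+T^+)/t)].$$

We claim that this is $O(1/N)$. For $T^-$, integrating out $R_1$ bounds the first factor by $C(\psi_0/t)^{\kappa/2}$. Write $\psi_0$ as $A_{-1}\cdots A_{-j}\psi_{-j}$ plus a remainder independent of $x_{-j}$. Then, for some $\varrho<1$,
$$
\mathbb E[(\psi_0/t)^{\kappa/2}\min(1,x_{-j}/t)]\le C\varrho^j\,\mathbb E[(\psi_0/t)^{\kappa/2}\min(1,\psi_0/t)]+Ct^{-\kappa/2}/N .
$$
The expectation on the right is $O(t^{-\kappa})$, and summing over $j\le2M$ gives $O(1/N)$. For $T^+$, integrate out $\psi_0$ and argue in the same way, writing $R_1$ as $A_1\cdots A_{j-1}R_j$ plus a remainder independent of $R_j$. Hence
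$$
G=\mathbb E[(\varepsilon_0-1)\,a'D_0\,(1-e^{-\lambda A_0X})]+O(1/N).\tag{B.4}
$$

Next we show that $\mathbb E[D_0\mid\psi_0>y]\to d$. The first two coordinates of $D_0$ are $1/\{(1-\beta_0)\psi_0\}$ and $\alpha_0^{-1}[1-\omega_0/\{(1-\beta_0)\psi_0\}]$, so their limits are clear.

For the third coordinate, note that $\psi_0-A_{-1}\cdots A_{-j}\psi_{-j}$ has moments of all orders. By (B.1), conditioning on $\psi_0>y$ asymptotically tilts the law of $(A_{-1},\dots,A_{-j})$ by $(A_{-1}\cdots A_{-j})^\kappa$. The conditional mean of the $j$th term of the series thus tends to $\beta_0^{j-1}(\mathbb EA_1^{\kappa-1})^j$. Harris's inequality supplies a geometric majorant, so we may sum over $j$.

Since $\mathbb E[\psi_0^\kappa;\psi_0\le y]\sim\kappa c_\psi\log y$, conditioning on the past now gives
$$
\frac{y^\kappa}{\log y}\,\mathbb E[D_0;X>y]\to\kappa c_\psi c_R\,d .
$$
Suppose a finite measure has tail $(C+o(1))y^{-\kappa}\log y$. Integration by parts shows that its integral of $1-e^{-zy/t}$ is
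$$(C+o(1))\Gamma(1-\kappa)(z/t)^\kappa\log t\quad(\kappa<1),\qquad (C+o(1))\frac{z(\log t)^2}{2t}\quad(\kappa=1).$$
Apply this to (B.4), coordinate by coordinate and conditionally on $\varepsilon_0$. Dominated convergence gives $G_t\to c_Gz^\kappa$. $\square$

Let $\Gamma(s,w)$ denote the upper incomplete gamma function.

**Lemma B.2.** *For some $c>0$, uniformly over $\mathcal P_t$ and up to errors $O(N^{-1/2-c})$,*
$$
r_t=\frac1{2\pi}\int_{|v|\le\bar v}\frac{e^{\lambda t}}{\lambda\sqrt\Lambda}\,\Lambda\,\Gamma(\tfrac12,m_0\Lambda)\,dv,
$$
$$
B_t=\frac1{2\pi}\int_{|v|\le\bar v}\frac{e^{\lambda t}}{\lambda\sqrt\Lambda}\big\{(G-G^0)\Gamma(\tfrac12,m_0\Lambda)-G\,\Gamma(\tfrac32,m_0\Lambda)\big\}\,dv .
$$
*In particular, $r_t$ and $B_t$ vary by $O(N^{-1/2-c})$ over $\mathcal P_t$.*

*Proof.* By Theorem 3.1(ii), the terms with $m<m_0$ contribute $O(\ell^CN^{-1/2-\gamma/2})$. For $m_0\le m\le m_1$ put
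$$Z_m=\mathbb Ee^{-\lambda T_m},\qquad U_m=\mathbb E[S_me^{-\lambda T_m}],\qquad U_m^0=\mathbb E[\zeta_{m+1}e^{-\lambda T_{m+1}}].$$
Invert as in Lemma A.5, now without the weight, and differentiate at $u=0$ by finite differences. Up to negligible errors,
$$
\binom{\pi_m}{b_m}=\frac1{2\pi}\int_{|v|\le\bar v}\frac{e^{\lambda t}}\lambda\binom{Z_m-Z_{m+1}}{U_m-U_{m+1}+U_m^0}\,dv .\tag{B.5}
$$
We may use the restarted variables. On this range $m\le N^{1+\gamma}$ and $\ell^C\,\mathbb E\min(1,|\lambda|x_i)\le q:=N^{3\gamma-1}$. Let $\Lambda_P,G_P,G^0_P$ be the analogues of $\Lambda,G,G^0$ under $P$.

*Factorization.* Split the sample into blocks of length $L$ separated by gaps of length $M$. Deleting the gaps and the two ends costs $O(q(m/L+L))$. The blocks are then independent, each with transform $1-L\Lambda_P$. Hence
$$Z_m=e^{-m\Lambda_P}+O(qm/L+qL+mLq^2).$$

For $U_m$, the variable $\zeta_j$ is centred and independent of the durations with $|i-j|>M$. So in $\mathbb E[\zeta_je^{-\lambda T_m}]$ we may replace $\zeta_je^{-\lambda T_{j-M:j+M}}$ by
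$$W=\zeta_j(e^{-\lambda T_{j-M:j+M}}-1),\qquad\mathbb E|W|=O(q).$$
The durations with $2M<|i-j|\le3M$ are independent of $W$, so deleting them costs $O(q^2)$. The expectation then factorizes, and equals $-G_PZ_m+O(q^2)$ for $j$ more than $3M$ from both ends. Therefore
$$U_m=-mG_PZ_m+O(Mq+mq^2).$$
The one-sided version of this argument gives $U_m^0=-G_P^0Z_m+O(q^2)$.

*Replacing $P$ by $P_0$.* We claim that $\Lambda_P,G_P,G_P^0$ differ from $\Lambda,G,G^0$ by $O(qN^{-c})$, with $c$ independent of $\gamma$. Write $G_P$ and $G_P^0$ in the form $\mathbb E[\zeta_0(1-e^{-\lambda T})]$. Changes in the durations are controlled by (A.1). For the change in $\zeta_0$, it suffices to show that
$$\mathbb E[|\tilde\zeta_0-\tilde\zeta_0^0|\,(\tilde x_i^0)^{\kappa'}]=O(N^{-c}).$$

Suppose first that all coupled innovations in the window differ by at most $\sqrt{d_t}$. Then $A_l/A^0_l=1+O(\sqrt{d_t})$, so the ratios of the conditional durations are $1+O(M\sqrt{d_t})$. It follows that $|\tilde\zeta_0-\tilde\zeta_0^0|\le N^{-c}$ w.o.p.

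Each innovation violates this bound with probability at most $\sqrt{d_t}$. Since $\tilde x_i^0$ is affine in that innovation and $|\tilde\zeta_0|,|\tilde\zeta_0^0|\le C\ell$, violations contribute $O(M\ell\,d_t^{1/4})$ by the Cauchy–Schwarz inequality. The claim follows.

*Summation.* For small $\gamma$ we have shown, with $c$ independent of $\gamma$, that
$$
Z_m=e^{-m\Lambda}+O(N^{-c}),\quad U_m=-mGe^{-m\Lambda}+O(N^{-c}),\quad U_m^0=-G^0e^{-m\Lambda}+O(N^{-1-c}).
$$
Multiply (B.5) by $m^{-1/2}$ and sum over $m$, applying summation by parts to the errors in $Z_m$ and $U_m$. The total error is
$$O\big((m_0^{-1/2}N^{-c}+m_1^{1/2}N^{-1-c})\log t\big),$$
which is of the required order when $\gamma$ is small.

To the same accuracy, the main summands are $m^{-1/2}\Lambda e^{-m\Lambda}$ and $m^{-1/2}(G-G^0-m\Lambda G)e^{-m\Lambda}$. Their sums may be replaced by integrals over $[m_0,\infty)$, because $|\Lambda|\le q$ and $\operatorname{Re}\Lambda\ge\Lambda|_{v=0}\ge c/N$. Evaluating these integrals gives the stated formulas. $\square$

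We can now prove Theorem 3.2. Put $z=1+\mathrm iy$. By Lemma B.2,
$$\frac{\sqrt N B_t}{\log t}=\frac1{2\pi}\int_{|y|\le t\bar v}e^zh_t(z)\,dy+o(1),\qquad h_t(z)=\frac{(G_t-G_t^0)\Gamma(\frac12,w)-G_t\Gamma(\frac32,w)}{z\sqrt{\Lambda_t}},$$
where $w=m_0\Lambda$. For fixed $z$ we have $w\to0$, so $h_t(z)\to\frac12\sqrt{\pi/c_\Lambda}\;c_G\,z^{\kappa/2-1}$.

This limit is not absolutely integrable, so we use the half-period shift familiar from renewal theory (Erickson, 1970). We have $|w|\le C\ell^4$, and $|w|\ge1$ forces $|z|^\kappa\ge cN^\gamma$. Hence $(1+|w|)^2\le C|z|^{\kappa/4}$ for small $\delta$.

On $\operatorname{Re}w\ge0$, both incomplete gamma functions, and their derivatives multiplied by $w$, are $O((1+|w|)^2)$. Lemma B.1 thus gives
$$
|h_t(z)|\le C|z|^{3\kappa/4-1},\qquad|h_t(z)-h_t(z+\mathrm i\pi)|\le C|z|^{-1-\kappa/4}.
$$
Since $e^{z+\mathrm i\pi}=-e^z$, we may replace $h_t(z)$ by $\frac12\{h_t(z)-h_t(z+\mathrm i\pi)\}$, with vanishing boundary terms. Dominated convergence now applies. Using $(2\pi)^{-1}\int e^zz^{\kappa/2-1}dy=1/\Gamma(1-\kappa/2)$, we obtain
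$$
\frac{\sqrt NB_t}{\log t}\to\frac{c_G}{2c_\Lambda}\cdot\frac{\sqrt{\pi c_\Lambda}}{\Gamma(1-\kappa/2)} .
$$
The same argument gives the limit of $\sqrt Nr_t$. The theorem follows from (B.2) and (3.2). $\square$

### B.3 Proof of Theorem 4.1

The event $N^{1/4}\le n(t)\le m_1$ has probability $1-O(\ell^CN^{-3/4})$. We first show that, w.o.p., the model fitted to $m$ observations belongs to $\mathcal P_t$ for every $m$ in this range.

By (A.2), both the unrestricted and the correctly restricted estimator are within $\ell^Cm^{-1/4}=o(d_t)$ of $\theta_0$. By Lemmas A.1 and A.2, the rescaled residuals equal $\varepsilon_i(1+O(\ell^Cm^{-1/2}))$.

W.o.p. the $\varepsilon_i$ are at most $\ell$, and their $k$th sample moment is bounded. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical distribution function is within $\ell m^{-1/2}$ of $F_0$. Hence $W_1(\hat F,F_0)=O(m^{-1/3})=o(d_t)$, and $\hat F$ satisfies the moment bound.

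For each $y\in I$, a fraction at least $cm^{-1/3}$ of the rescaled residuals lies within $ym^{-1/3}/2$ of $y$. The density of $\hat F$ is therefore bounded below on $I$. This proves membership in $\mathcal P_t$.

Theorem 3.1 thus applies to both bootstrap laws, and shows that they converge to $\Phi$. By Lemma A.1(iv), the coefficients of $p$ vary by $O(N^{-c})$ over $\mathcal P_t$.

(i) By (3.2) and Lemma B.2, the fixed-span distribution function is uniformly within $O(N^{-1/2-c})$ of that of $\tau_t$, outside an event of probability $O(\ell^CN^{-3/4})$. By (3.2), the atoms of $\tau_t$ have mass $O(\ell^C/N)$. The probability integral transform gives (i).

(ii) On $\{n(t)=m\}$, w.o.p., the fixed-count distribution function is $\Phi+m^{-1/2}p\phi+O(m^{-1/2}N^{-c})$. Put $z_\eta=\Phi^{-1}(\eta)$. The event $\{p_t^{\rm count}\le\eta\}$ then lies between the events $\{\tau_t\le x_m^-\}$ and $\{\tau_t\le x_m^+\}$, where
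$$x_m^\pm=z_\eta-m^{-1/2}p(z_\eta)\pm Cm^{-1/2}N^{-c}.$$
By (3.1),
$$
\mathbb P(\tau_t\le x_m^\pm,\ n(t)=m)=\eta\pi_m-\phi(z_\eta)\frac{b_m}{\sqrt m}+O\Big(\frac{\pi_mN^{-c}}{\sqrt m}+\frac{\ell^C}{mN}\Big).
$$
Sum over $N^{1/4}\le m\le m_1$. The omitted values of $m$ contribute $O(\ell^CN^{-3/4})$, and $r_t=O(N^{-1/2})$. This proves (ii). $\square$
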